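# Second- and Third-Order Optimal Linear Best Feasible Arm Identification with Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian and Tan (2025) showed that the posterior probability $\mathcal E_T$ of misidentifying the best feasible arm of a linear bandit can be made $e^{-\Gamma T+o(T)}$, and that the exponent $\Gamma$ is optimal. We determine the next terms. On every instance, a new algorithm makes $(\log(1/\mathcal E_T)-\Gamma T)/\sqrt T$ converge in law to an explicit minimum of Gaussian variables. No strategy has a better limiting tail at any level, even if it knows the instance. The optimal design may be singular or non-unique, and no bound on the parameters is needed. On almost every instance, the same algorithm attains the optimal mean $\mathbb E\log(1/\mathcal E_T)=\Gamma T+\kappa\log T+O(\log\log T)$, with an explicit $\kappa\in[1/2,1]$. The remainder is $O(1)$ when the training and testing arms span the same space. The algorithm uses the budget $T$, and we prove that second-order optimality on every instance is impossible without it.

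## 1 Introduction

A treatment must often be selected for its efficacy subject to a limit on its toxicity, and both quantities have to be learned from one trial of fixed size. Best feasible arm identification models this task. Each pull of an arm returns a noisy reward and a noisy cost. After $T$ pulls, the learner must name the arm of highest mean reward among those whose mean cost is at most a threshold.

### 1.1 Fixed Budget Best Arm Identification

There are two common measures of error under a fixed budget. The first is the unconditional error probability. For this measure, no algorithm matches the exponent of the best fixed allocation on all instances (Degenne, 2023; Goldberger, 2026). The second is the posterior mass of the wrong answers, which does have an attainable optimal exponent (Russo, 2016).

The main theorem of Bian and Tan (2025) concerns the second measure. It leaves a factor $e^{o(T)}$ undetermined. We show that strategies with the optimal exponent can differ by a factor $e^{c\sqrt T}$, and we identify the best possible behaviour.

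### 1.2 Related Work

**Posterior Convergence.** Optimal exponents are known for unstructured bandits (Russo, 2016; Qin et al., 2017), linear bandits (Li et al., 2024), Pareto sets (Kone et al., 2025) and Markov decision processes (Kone and Jamieson, 2026). Constraints are treated by Yang et al. (2025) for independent arms and by Bian and Tan (2025) for linear bandits. These results are all of first order.

**Second-Order Asymptotics.** Square-root corrections in hypothesis testing go back to Strassen (1962). Kartik et al. (2020) obtain one for a homogeneous active testing problem with known distributions. A recent preprint on sequential experiment design (arXiv:2612.34882) finds a square-root correction to an expected stopping time when the optimal allocation is unique. Its coefficient is a Gaussian extremum over dual solutions, attained by sampling the optimal proportions and then repairing the deficit. Our limit law and our repair step have the same form. In our setting, however, the design must be learned, the alternatives form a continuum, and uniqueness can fail.

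**Re-solving.** Our sampling rule borrows two ideas from online resource allocation: re-solving with thresholding (Bumpensanti and Wang, 2020; Balseiro and Xia, 2022), and taking the action of largest planned weight (Vera and Banerjee, 2021).

### 1.3 Main Contributions

1. We find the optimal limit law of the $\sqrt T$ term on every instance, and one algorithm that attains it (Theorems 4.1 and 4.3).
2. We prove that all optimal designs give the same covariance for this law (Theorem 4.2). This removes the need for a uniqueness assumption.
3. On almost every instance we find the optimal $\log T$ term of the mean. When the two arm sets span the same space, this determines the optimal geometric mean of $\mathcal E_T$ up to a constant factor.
4. We show that no anytime rule is second-order optimal on every instance, and that fixed allocations can lose order $\sqrt T$ even when chosen with knowledge of the instance (Section 6).

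## 2 Problem Setup

The model is that of Bian and Tan (2025). There is a finite training set $\mathcal X\subset\mathbb R^d$ of size $K$ and a finite testing set $\mathcal Z\subset\mathbb R^d$. At time $t$ a strategy chooses $X_t\in\mathcal X$ from the past, possibly at random, and observes
$$O^a_t=\langle\theta^a,X_t\rangle+\omega^a_t,\qquad a\in\{\mathrm r,\mathrm c\}.$$
We call reward (r) and cost (c) the two *channels*. The noises are independent standard Gaussians; known variances reduce to this case by rescaling. The best feasible arm $z^*$ maximizes $\langle\theta^{\mathrm r},z\rangle$ over the $z\in\mathcal Z$ with $\langle\theta^{\mathrm c},z\rangle\le\tau$.

**Assumption 2.1.** $\operatorname{span}\mathcal Z\subseteq\operatorname{span}\mathcal X$ and $0\notin\mathcal Z$.

**Assumption 2.2.** The arm $z^*$ exists, is unique, and satisfies $\langle\theta^{\mathrm c},z^*\rangle<\tau$.

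Let $\mathcal U\subset\mathbb R^{2d}$ be the open set of *instances* $\theta=(\theta^{\mathrm r},\theta^{\mathrm c})$ satisfying Assumption 2.2. If $\langle\theta^{\mathrm c},z^*\rangle=\tau$, the exponent is zero.

**Error probability.** Let $N_t$ be the vector of pull counts, and put
$$A(n)=\sum_xn_xxx^\top,\qquad V_t=I+A(N_t),\qquad \hat\theta^a_t=V_t^{-1}\sum_{s\le t}X_sO^a_s.$$
The recommendation $\hat z_{\rm out}$ is the best feasible arm of one draw from the posterior $\Pi_T=\mathcal N(\hat\theta_T^{\mathrm r},V_T^{-1})\otimes\mathcal N(\hat\theta^{\mathrm c}_T,V_T^{-1})$. A draw with no feasible arm counts as an error. We study
$$\mathcal E_T=\Pi_T(\hat z_{\rm out}\ne z^*),\qquad L_T=\log(1/\mathcal E_T).$$

**Tests.** Each $z\in\mathcal Z$ has a set $I_z$ of one or two *tests*:

| Arm | Channel | Vector $y_i$ | Gap $\Delta_i(\theta)$ |
|---|---|---|---|
| $z^*$ | c | $-z^*$ | $\tau-\langle\theta^{\mathrm c},z^*\rangle$ |
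| $z\ne z^*$ | r | $z^*-z$ | $\langle\theta^{\mathrm r},z^*-z\rangle$ |
| $z\ne z^*$ | c | $z$ | $\langle\theta^{\mathrm c},z\rangle-\tau$ |

Up to a null set, a draw errs exactly when all the gaps in some $I_z$ are nonpositive at that draw. Let $m_z(\theta)\in\{1,2\}$ count the positive gaps in $I_z$. For $n\in\mathbb R_+^{\mathcal X}$ define
$$\phi_y(n)=\min_{u^\top y=1}\|u\|^2_{A(n)},\qquad f_z(n,\theta)=\frac12\sum_{i\in I_z}\big(\Delta_i^+(\theta)\big)^2\phi_{y_i}(n),\qquad F=\min_{z\in\mathcal Z}f_z.$$
If $A(n)$ is invertible, then $\phi_y(n)=\|y\|^{-2}_{A(n)^{-1}}$. Thus $\Gamma=\max_{w\in\Delta_{\mathcal X}}F(w,\theta)>0$ is the exponent in Theorem 4.1 of Bian and Tan (2025).

**Notations.** We write $\Delta_{\mathcal X}$ for the simplex on $\mathcal X$, $s^+=\max(s,0)$, $\phi_i=\phi_{y_i}$ and $\iota(n)=\min_{z\in\mathcal Z}\phi_z(n)$. An omitted parameter is the true $\theta$. We take $T\ge16$. We set $b_T=1$ if $\operatorname{span}\mathcal Z=\operatorname{span}\mathcal X$, and $b_T=\log\log T$ otherwise. Positive constants $c,C$ may change from line to line. They depend on the instance, but not on $T$ or the strategy.

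## 3 Best Linear Feasible Arm Identification with Re-solving (BLFAIR)

For $\vartheta\in\mathcal U$, form the tests from the best feasible arm of $\vartheta$ and put
$$F_\epsilon(w,\vartheta)=\min_z\{f_z(w,\vartheta)+\epsilon\,m_z(\vartheta)\}.$$
For $\vartheta\notin\mathcal U$ put $F_\epsilon=0$. Let $w_\epsilon(\vartheta;b)$ be the maximizer of least Euclidean norm of the concave function $F_\epsilon(\cdot,\vartheta)$ over $\{w\in\Delta_{\mathcal X}:w\ge b\}$. Write $w_\epsilon(\vartheta)=w_\epsilon(\vartheta;0)$, and let $\Gamma_\epsilon(\vartheta)$ be the corresponding maximum.

**Algorithm 1 (BLFAIR).** Here $\hat\theta$ and $N$ denote the current estimate and counts. Set $\epsilon=\frac{\log T}{2T}$, $T_0=T-\frac T{\log T}$ and $J=\lfloor\log_2T\rfloor$.

1. For each epoch $\ell=1,\dots,J$:
   - Let $v$ be $w_\epsilon(\hat\theta)$ with all entries below $1/\log^2T$ set to zero.
   - If $\iota(v)<1/\ell$, replace $v$ by the uniform design.
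   - Pull each arm $x$ exactly $\lfloor2^{\ell-J-1}T_0v_x\rfloor$ times.
2. Set $B_x=N_x\mathbf 1\{N_x\ge T^{2/5}\}$, $D=\|N-B\|_1$ and $T'=T-D$.
3. While the remaining budget $r$ is positive, run one stage:
   - Compute the plan $p=T'w_\epsilon(\hat\theta;B/T')$ and choose $x\in\arg\max_x(p_x-B_x)$.
   - Let $n=\lfloor r/(2K)\rfloor$ if $r\ge2K$, and $n=r$ otherwise.
   - Pull $x$ exactly $n$ times and add $n$ to $B_x$.
4. Output $\hat z_{\rm out}$.

**Growth phase.** Step 1 learns the design. As in Jedra and Proutiere (2020), exploration is forced only when information is lacking.

**Re-solving phase.** Step 3 spends about $T/\log T$ pulls to balance the evidence actually observed. The $D$ stray pulls are left out of the plan but remain in the estimate. The algorithm computes $O(K\log T)$ designs in total.

**Novelty of the algorithm.** The offsets $\epsilon m_z$ account for the polynomial factors of the Gaussian tails. An arm that is both infeasible and suboptimal has two such factors, so it needs less sampling than its exponent suggests. The least-norm rule keeps successive plans consistent when the optimal design is not unique.

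## 4 Theoretical Guarantees

### 4.1 Lower Bound

Define the optimal designs and the optimal dual weights by
$$W^*=\{w\in\Delta_{\mathcal X}:F(w)=\Gamma\},\qquad Q=\Big\{q\in\Delta_{\mathcal Z}:\max_{w\in\Delta_{\mathcal X}}\sum_zq_zf_z(w)=\Gamma\Big\}.$$
The set $Q$ is nonempty by the minimax theorem. Let $\mathcal Z_+$ be the union of the supports of its members. Write $i\sim i'$ when two tests use the same channel. For $w\in W^*$ and $z,z'\in\mathcal Z_+$ put
$$\Sigma_{zz'}=\sum_{i\in I_z,\ i'\in I_{z'},\ i\sim i'}\Delta_i^+\Delta_{i'}^+\,\phi_i(w)\phi_{i'}(w)\;y_i^\top A(w)^\dagger y_{i'},\tag{1}$$
where $\dagger$ is the pseudoinverse. With $G\sim\mathcal N(0,\Sigma)$, define
$$\xi=\min_{q\in Q}q^\top G,\qquad\kappa=\frac12\min_{q\in Q}\sum_zq_zm_z.$$

**Theorem 4.1.** *Fix $\theta\in\mathcal U$. For each $T$ take any strategy, which may depend on $T$ and $\theta$.*

*(a) For every $s\in\mathbb R$, $\ \limsup_T\mathbb P(L_T\ge\Gamma T+s\sqrt T)\le\mathbb P(\xi\ge s)$.*

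*(b) For every $T$, $\ \mathbb EL_T\le\Gamma T+\kappa\log T+Cb_T$.*

The next result shows that $\xi$ is well defined.

**Theorem 4.2.** *The matrix (1) is the same for all $w\in W^*$.*

If two optimal designs had different covariances, a strategy could switch between them to reshape its limit law. This does happen in channel coding with feedback (Wagner et al., 2020). Here it is excluded because the two test vectors of every competing arm sum to the same vector $z^*$.

### 4.2 Upper Bound

**Theorem 4.3.** *BLFAIR has the following properties.*

*(a) For every $\theta\in\mathcal U$ and $0\le s\le\log T$,*
$$\mathbb P\big(|L_T-\Gamma T|>s\sqrt T\big)\le Ce^{-cs^2}.$$
*Hence $L_T=\Gamma T+O(\sqrt{T\log T})$ almost surely, however the runs for different budgets are coupled. Also $\mathbb P(\hat z_{\rm out}\ne z^*)\le Ce^{-cT/\log T}$.*

*(b) For every $\theta\in\mathcal U$,*
$$\frac{L_T-\Gamma T}{\sqrt T}\Rightarrow\xi\qquad\text{and}\qquad\mathbb EL_T=\Gamma T+\sqrt T\,\mathbb E\xi+o(\sqrt T).$$

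*(c) For every $\theta\in\mathcal U$ outside a semialgebraic set of measure zero, $\xi\sim\mathcal N(0,q^\top\Sigma q)$ for any $q\in Q$, and*
$$\mathbb EL_T=\Gamma T+\kappa\log T+O(b_T).$$

When the spans agree, the optimal value of $\exp(\mathbb E\log\mathcal E_T)$ is therefore $\Theta(T^{-\kappa}e^{-\Gamma T})$ on almost every instance. Not knowing the instance costs only a constant factor.

Bian and Tan condition the posterior on a bounded set $\Theta$. Let $L_T^\Theta$ be the analogue of $L_T$ for that posterior.

**Corollary 4.4.** *If $\theta$ is interior to $\Theta$, the lower estimates for $L_T$ in Theorem 4.3 also hold for $L_T^\Theta$. If every ball around $\theta$ meets $\Theta$ in positive volume, then $\liminf_TL^\Theta_T/T\ge\Gamma$ almost surely.*

The last statement recovers the guarantee of their main theorem.

## 5 Proof Sketch of Theorem 4.3

Let $u_y(n)$ and $\tilde\phi_y(n)$ be the minimizer and minimum of $\|u\|^2_{I+A(n)}$ subject to $u^\top y=1$. Let $M^a_t=\sum_{s\le t}X_s\omega_s^a$. A superscript $i$ denotes the channel of test $i$. Put
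$$\chi_t^2=\sum_a\|\hat\theta^a_t-\theta^a\|^2_{V_t},\qquad Y_{t,z}=\sum_{i\in I_z}\Delta_i^+u_{y_i}(N_t)^\top M_t^i,\qquad R_0=1+\max_{t\le T}\frac{\|M_t\|}{\sqrt T}.$$
Let $R=R_0$ if the spans agree, and $R=R_0+\max_{t\le T}\chi_t$ otherwise. Let $\|\vartheta\|_{\mathcal Z}$ be the norm of the projection of $\vartheta$ onto $(\operatorname{span}\mathcal Z)^2$. Gaps and designs depend on $\vartheta$ only through this projection.

The first lemma separates the effect of the design from that of the noise.

**Lemma 5.1.** *Under any strategy, $|Y_{t,z}|\le C\sqrt TR_0$ and*
$$L_T=\min_z\{f_z(N_T)+Y_{T,z}+\lambda_z\}+O(1+\chi_T^2),\qquad\text{where }\ 0\le\lambda_z\le\tfrac{m_z}2\log T+C.$$

For BLFAIR, let $\vartheta_\ell$ be the estimate used in epoch $\ell$. Call the epoch *late* if $2^\ell\ge T^{1/3}$. Stage $k=1,\dots,k_*$ starts at time $t_k$ with remaining budget $r_k$, counts $B^k$ and plan $p^k$. Put $t_{k_*+1}=T$. The good event is
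$$\mathcal G=\Big\{\max_{t\le T}\chi_t\le\log T\Big\}.$$

**Lemma 5.2.** *We have $\mathbb P(\mathcal G^c)\le Ce^{-c\log^2T}$. For fixed $\eta>0$, $\mathbb P(\|\vartheta_\ell-\theta\|_{\mathcal Z}>\eta)\le Ce^{-c2^\ell/\ell}$. For large $T$, always $r_1\le CT/\log T$ and $\iota(N_T)\ge cT/\log T$, and on $\mathcal G$:*

*(i) $\|\vartheta_\ell-\theta\|_{\mathcal Z}\le T^{-1/7}$ in every late epoch;*

*(ii) $\|N_{t_1}-T_0w^1\|_1\le CT/\log^2T$ for some $w^1\in W^*$;*

*(iii) $B^1_x=0$ whenever $x$ has weight zero in every optimal design;*

*(iv) for $t\ge t_1$, $\ \iota(N_t)\ge cT$, $\ \chi_t\le CR$ and $\|\hat\theta_t-\theta\|_{\mathcal Z}\le C\chi_t/\sqrt T$.*

With $r$ pulls left, the scaled estimate can only move by about $\sqrt r$.

**Lemma 5.3.** *There are $Z_k\ge0$ such that, for large $T$ and on $\mathcal G$,*
$$T\sum_{j=k}^{k_*}\|\hat\theta_{t_{j+1}}-\hat\theta_{t_j}\|_{\mathcal Z}\le C\sqrt{r_k}\,(Z_k+R).$$
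*Conditionally on the history at $t_1$, $\mathbb P(Z_k^2\ge s)\le Ce^{-cs}$.*

Part (c) also needs the plan to depend smoothly on the estimate.

**Lemma 5.4.** *For every $\theta\in\mathcal U$ outside a semialgebraic null set, there are $\eta,\alpha>0$ and $S_0\subseteq\mathcal X$ such that the following hold on $\mathcal O=\{\vartheta:\|\vartheta-\theta\|_{\mathcal Z}\le\eta\}$, uniformly for small $\epsilon>0$:*

*(i) no gap vanishes;*

*(ii) $\sqrt{w_\epsilon}$ (taken coordinatewise), $\Gamma_\epsilon$ and $\nabla\Gamma_\epsilon$ are $C$-Lipschitz;*

*(iii) $w_{\epsilon,x}\ge c$ for $x\in S_0$, and $w_{\epsilon,x}\le C\epsilon^\alpha$ for $x\notin S_0$.*

The growth phase leaves imbalances $Y_{t_1,z}$ of order $\sqrt T$. By duality, the best repair turns them into $\min_{q\in Q}q^\top Y_{t_1}$, and by Lemma 5.3 little of this is lost afterwards. This gives (a) and (b).

For (c), the target moves by about $\sqrt{r_k}$ after stage $k$, while each stage leaves a margin of order $r_k$. The final counts therefore end within $O(b_T)$ of $Tw_\epsilon(\hat\theta_T)$ in mean. It remains to show that the estimated gaps have bias $O(b_T/T)$. Appendix D gives the full proof.

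## 6 Comparison with Other Strategies

### 6.1 Anytime Strategies

A strategy is *anytime* if its sampling rule does not depend on $T$. The rule of Bian and Tan (2025) is an example. Consider the instance
$$\mathcal X=\{e_1,e_2,\sqrt{3/8}\,(e_1+e_2)\},\quad\mathcal Z=\{e_1,e_2,-e_2\},\quad\theta^{\mathrm r}=(0,\sqrt8),\quad\theta^{\mathrm c}=(-2,2),\quad\tau=0.$$

**Proposition 6.1.** *On this instance $\mathbb E\xi=-1/\sqrt{6\pi}$. No anytime strategy, even one that knows $\theta$, satisfies $(L_T-\Gamma T)/\sqrt T\Rightarrow\xi$.*

Thus Theorem 4.3(b) requires knowledge of the budget, and the exceptional set in Theorem 4.3(c) cannot be removed.

### 6.2 Static Strategies

A strategy is *static* if $N_T$ is deterministic. It may depend on $\theta$.

**Proposition 6.2.** *If the entries of $\Sigma$ are not all equal, every static strategy has $\mathbb EL_T\le\Gamma T-c\sqrt T$ for large $T$. The condition holds on every instance with $\mathcal X=\mathcal Z=\{e_1,\dots,e_K\}$ and $K\ge3$.*

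On almost every such $K$-armed instance, BLFAIR therefore improves on the best static allocation by a factor $e^{c\sqrt T}$ in geometric mean.

## 7 Conclusion and Future Work

We have determined the optimal second-order law of the posterior error on every instance, and its third-order mean on almost every instance. Three questions remain open: the third-order term on the exceptional set, whether the $\log\log T$ remainder is necessary when the spans differ, and the optimal expansion when a bounded $\Theta$ excludes the closest alternatives. The constants in our bounds are not explicit, and we make no claim about small budgets.

# Supplementary Material

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $w^\circ$ | A relative interior point of $W^*$. Its support contains that of every $w\in W^*$. |
| $u_i^\circ$ | A fixed minimizer in the definition of $\phi_i(w^\circ)$. |
| binding test | A test $i\in I_z$ with $z\in\mathcal Z_+$ and $\Delta_i>0$. |
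| $Y^\circ_{t,z}$ | The martingale $\sum_{i\in I_z}\Delta_i^+u_i^{\circ\top}M_t^i$, for $z\in\mathcal Z_+$. |
| $\Sigma(n)_{zz'}$ | $\sum\Delta_i^+\Delta_{i'}^+u_i^{\circ\top}A(n)u_{i'}^\circ$, summed as in (1). The predictable covariance of $Y_t^\circ$ is $\Sigma(N_t)$. |
| $g(s)$ | $\max_{w\in\Delta_{\mathcal X}}\min_z\{f_z(w)+s_z\}$, for $s\in\mathbb R^{\mathcal Z}$. |

## B Proof of Theorem 4.1

Lemma 5.1 gives the crude bound
$$L_T\le F(N_T)+C(\sqrt TR_0+\chi_T^2).\tag{2}$$

**Part (a).** Let $E_T=\{F(N_T)\ge\Gamma T-T^{2/3}\}$. By (2) and Lemma F.2,
$$\mathbb P(L_T\ge\Gamma T+s\sqrt T,\ E_T^c)\to0.$$
For every $q\in Q$ we have $\sum_zq_zf_z(N_T)\le\Gamma T$. Bounding the minimum in Lemma 5.1 by a $q$-average gives
$$L_T\le\Gamma T+\min_{q\in Q}q^\top Y_T+C(\log T+\chi_T^2).$$
On $E_T$, Lemma F.3 gives $\operatorname{dist}(N_T/T,W^*)\le CT^{-\beta/3}$, so Lemma F.4 applies. Hence on $E_T$,
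$$(L_T-\Gamma T)/\sqrt T\le\min_{q\in Q}q^\top G_T+o_{\mathbb P}(1),\qquad G_T\Rightarrow G.$$
The portmanteau theorem for the closed set $[s,\infty)$ proves (a).

**Part (b).** Take $q\in Q$ attaining $\kappa$. Put $\bar N=\mathbb EN_T$, $\bar u_i=u_{y_i}(\bar N)$, $u_i=u_{y_i}(N_T)$ and $a_i=\frac12(\Delta_i^+)^2$. By (9),
$$a_i\tilde\phi_i(N_T)+\Delta_i^+u_i^\top M_T^i=a_i\|\bar u_i\|^2_{V_T}+\Delta_i^+\bar u_i^\top M_T^i+\Big[\Delta_i^+(u_i-\bar u_i)^\top M_T^i-a_i\|u_i-\bar u_i\|^2_{V_T}\Big].$$
The bracket is at most $\frac12\|M_T^i\|^2_{V_T^{-1}}\le C(1+\chi_T^2)$. The other two terms on the right have total expectation $a_i\tilde\phi_i(\bar N)\le a_i\phi_i(\bar N)+C$. Averaging Lemma 5.1 with weights $q$ therefore gives
$$\mathbb EL_T\le\Gamma T+\kappa\log T+C(1+\mathbb E\chi_T^2).\tag{3}$$
By Lemma F.2, $\mathbb E(\chi_T^2-C\log\log T)^+\le C$. This proves (b) when the spans differ.

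Suppose the spans agree, and let $\pi=\mathbb P(F(N_T)<\Gamma T/2)$. Outside this event $\chi_T\le CR_0$, by Lemmas F.1 and F.2. So $\mathbb E\chi_T^2\le C+C\pi\log\log T$. If $\pi\le T^{-1/4}$, then (3) proves the claim. Otherwise (2) gives
$$\mathbb EL_T\le\Gamma T-\tfrac12\Gamma T^{3/4}+C\sqrt T\le\Gamma T+C.\qquad\square$$

## C Proof of Theorem 4.2

Let $z\in\mathcal Z_+$. For $q\in Q$ and $w\in W^*$ we have $\Gamma\le\sum_{z'}q_{z'}f_{z'}(w)\le\Gamma$, so $f_z=\Gamma$ on $W^*$.

The linear function $w\mapsto\frac12\sum_{i\in I_z}(\Delta_i^+)^2\|u_i^\circ\|^2_{A(w)}$ dominates $f_z$ term by term and equals $\Gamma$ at $w^\circ$. It thus attains its minimum over $W^*$ at a relative interior point, so it is constant on $W^*$. Consequently
$$\phi_i(w)=\|u_i^\circ\|^2_{A(w)}\quad\text{for every binding test }i\text{ and every }w\in W^*.\tag{4}$$
The first-order condition for this minimizer is $A(w)u_i^\circ=\phi_i(w)y_i$. Hence (1) equals $\Sigma(w)$. Its diagonal entries are $2f_z(w)=2\Gamma$.

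Fix $w\in W^*$ and write $A^\circ=A(w^\circ)$. For binding $i$ put $\rho_i=\phi_i(w)/\phi_i(w^\circ)$; both factors are positive by Lemma F.1(c). Then $A(w)u_i^\circ=\rho_iA^\circ u_i^\circ$, so for binding $i,k$,
$$u_i^{\circ\top}A(w)u_k^\circ=\rho_i\,u_i^{\circ\top}A^\circ u_k^\circ=\rho_k\,u_i^{\circ\top}A^\circ u_k^\circ.$$
If $\rho_i\ne\rho_k$, all three expressions vanish. In that case $y_i$ and $y_k$ are orthogonal for the inner product $y^\top(A^\circ)^\dagger y'$ on the range of $A^\circ$.

It follows that an off-diagonal entry $\Sigma(w)_{zz'}$ can differ from $\Sigma(w^\circ)_{zz'}$ only if there are binding tests $i\in I_z$ and $i'\in I_{z'}$ with $i\sim i'$ and $\rho_i=\rho_{i'}\ne1$. Suppose there are.

Since $f_z(w)=f_z(w^\circ)$, the set $I_z$ contains a second binding test $k$, with $\rho_k$ on the other side of $1$. Likewise $I_{z'}$ contains such a test $k'$. Then $z,z'\ne z^*$, and both $y_i$ and $y_{i'}$ are orthogonal to both $y_k$ and $y_{k'}$. But
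$$y_i+y_k=z^*=y_{i'}+y_{k'}.$$
So $y_i-y_{i'}=y_{k'}-y_k$ is orthogonal to itself, and $y_i=y_{i'}$. As $i\sim i'$, this forces $z=z'$, a contradiction. $\square$

## D Proof of Theorem 4.3

We may take $T$ large. Pathwise statements are made on $\mathcal G$. There, by Lemma 5.2(iv), every $\hat\theta_t$ with $t\ge t_1$ lies in $\mathcal U$ and has best feasible arm $z^*$.

At every stage $p^k\ge B^k$ and $\|p^k-B^k\|_1=r_k$. So for $k<k_*$ the pulled arm satisfies
$$B_x^{k+1}\le p_x^k-\frac{r_k}{2K}.\tag{5}$$
In particular, $p^k$ is feasible at stage $k+1$.

### D.1 Parts (a) and (b)

**Step 1: later stages lose little.** The scaled offsets $T'\epsilon m_z$ lie in $[0,\log T]$. So $p^k$ maximizes $F(\cdot,\hat\theta_{t_k})$ among feasible plans up to an error $\log T$. By (10),
$$F(p^{k+1},\hat\theta_{t_{k+1}})\ge F(p^k,\hat\theta_{t_k})-CT\|\hat\theta_{t_{k+1}}-\hat\theta_{t_k}\|_{\mathcal Z}-\log T.$$
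There are $O(\log T)$ stages. Also $N_T\ge B^{k_*}$ and $\|p^{k_*}-B^{k_*}\|_1<2K$. By (8) and Lemma 5.3,
$$L_T\ge F(N_T,\hat\theta_T)-C\ge F(p^1,\hat\theta_{t_1})-C\sqrt{T/\log T}\,(Z_1+R).$$

**Step 2: the first plan.** Let $h=T/(2\log T)$, and let $w'$ attain $g(Y_{t_1}/h)$. Since $D\le KT^{2/5}<h$, we can define
$$p=T_0w^1+hw^\circ+(h-D)w'.$$
This vector has mass $T'$. By Lemma 5.2(ii) it dominates $B^1$ on the support of $w^\circ$, because $h\gg T/\log^2T$. Off that support $B^1$ vanishes, by Lemma 5.2(iii). So $p$ is feasible at stage 1. Superadditivity gives
$$f_z(p)\ge(T-h)\Gamma+hf_z(w')-CD.$$
As $\|p-N_{t_1}\|_1\le Ch$, we have $\phi_i(p)/\tilde\phi_i(N_{t_1})=1+O(1/\log T)$. Convexity of $s\mapsto(s^+)^2$ and (7) now give
$$f_z(p,\hat\theta_{t_1})\ge f_z(p)+\sum_{i\in I_z}\Delta_i^+\big(\Delta_i(\hat\theta_{t_1})-\Delta_i\big)\phi_i(p)\ge f_z(p)+Y_{t_1,z}-\frac{C\sqrt TR_0}{\log T}.$$
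Together with Step 1, this yields
$$L_T\ge\Gamma T+h\big[g(Y_{t_1}/h)-\Gamma\big]-C\sqrt{T/\log T}\,(Z_1+R).\tag{6}$$

**Step 3: tails.** We have $|g(s)-\Gamma|\le\|s\|_\infty$. By (2) and (6), on $\mathcal G$,
$$\frac{|L_T-\Gamma T|}{\sqrt T}\le C\Big(R_0+\frac{Z_1+R}{\sqrt{\log T}}\Big).$$
The right side is sub-Gaussian uniformly in $T$, by Lemmas 5.3 and F.2. With the bound on $\mathbb P(\mathcal G^c)$, this proves the tail estimate. The almost sure statement follows from the Borel–Cantelli lemma, with $s$ a large multiple of $\sqrt{\log T}$.

Next, $\iota(N_T)\ge cT/\log T$ always. By Lemma F.2, outside an event of probability $Ce^{-cT/\log T}$, every positive gap is estimated by at least half its value. Then (8) gives $L_T\ge cT/\log T-C$. This bounds $\mathbb P(\hat z_{\rm out}\ne z^*)=\mathbb E\mathcal E_T$ and completes (a).

**Step 4: the limit law.** Since $Y_{t_1}=O_{\mathbb P}(\sqrt T)$ and $\sqrt T/h\to0$, Lemma F.3 and (6) give
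$$L_T\ge\Gamma T+\min_{q\in Q}q^\top Y_{t_1}-o_{\mathbb P}(\sqrt T).$$
By (11) and Lemma 5.2(ii), we may replace $Y_{t_1}$ by $Y^\circ_{t_1}$. We may then replace it by $Y_T^\circ$, because $\mathbb E\|Y_T^\circ-Y^\circ_{t_1}\|^2\le CT/\log T$.

Lemma F.4 with $E_T=\mathcal G$ shows that $Y_T^\circ/\sqrt T\Rightarrow G$. With Theorem 4.1(a), this proves convergence in law.

Step 3 gives uniform integrability on $\mathcal G$. The contribution of $\mathcal G^c$ vanishes by Cauchy–Schwarz, since (2) gives $\mathbb EL_T^2\le CT^2$. So the means converge, and (b) follows.

### D.2 Part (c)

Let $\theta$ be as in Lemma 5.4.

**Step 1: few stray pulls.** Shrink $\eta$ so that, for large $T$ and $\vartheta\in\mathcal O$, the thresholded version $v$ of $w_\epsilon(\vartheta)$ has $F(v)\ge\Gamma/2$. Then $\iota(v)\ge c$, and $v$ has support $S_0$. So there is a constant $\ell_0$ such that every epoch $\ell\ge\ell_0$ with $\vartheta_\ell\in\mathcal O$ uses this design.

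On $\mathcal G$, arms in $S_0$ receive order $T$ pulls in the growth phase, and the others at most $2T^{1/3}$. So $B^1$ has support $S_0$. By Lemma 5.2,
$$\mathbb E[D\mathbf 1_{\mathcal G}]\le C+\sum_\ell2^\ell\,\mathbb P(\vartheta_\ell\notin\mathcal O)\le C.$$

**Step 2: the final counts.** Let $\tilde p^j=T'w_\epsilon(\hat\theta_{t_j})$, for $1\le j\le k_*+1$, be the unconstrained plans. For $x\in S_0$, Lemmas 5.2 and 5.4 give
$$B_x^1\le T_0w_{\epsilon,x}(\theta)+CT^{6/7},\qquad\tilde p_x^j\ge(T_0+h)w_{\epsilon,x}(\theta)-CT^{6/7}.$$
Hence $B^1\le\tilde p^j$ for all $j$.

Call stage $k$ *calm* if $k<k_*$ and $\|\tilde p^j-\tilde p^k\|_\infty\le r_k/(2K)$ for all $j\ge k$. Let $\bar k$ be the first stage that is not calm. We claim that
$$B^k\le\tilde p^j\qquad\text{whenever }k\le\bar k\text{ and }j\ge k.$$
This holds for $k=1$. Suppose it holds for some $k<\bar k$. Then the unconstrained least-norm maximizer is feasible, so $p^k=\tilde p^k$. By (5) and calmness, the claim holds for $k+1$.

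Both $N_T$ and $Tw_\epsilon(\hat\theta_T)$ have mass $T$ and dominate $B^{\bar k}$, whose mass is $T-D-r_{\bar k}$. Therefore
$$\Omega:=\|N_T-Tw_\epsilon(\hat\theta_T)\|_1\le2(D+r_{\bar k}).$$
By Lemmas 5.3 and 5.4(ii), a stage $k<k_*$ that is not calm has $r_k\le C_1\max(Z_k^2,R^2)$ for a constant $C_1$. Thus
$$r_{\bar k}\le2K+C_1R^2+\sum_kr_k\mathbf 1\{C_1Z_k^2\ge r_k\}.$$
The $r_k$ are distinct integers determined at time $t_1$. So the sum has expectation at most $C\sum_{r\ge1}re^{-cr}$, and $\mathbb E[\Omega\mathbf 1_{\mathcal G}]\le Cb_T$.

**Step 3: the bias.** Put $\bar N=Tw_\epsilon(\theta)$ and $H=\|\sqrt{N_T}-\sqrt{\bar N}\|_2$. By Lemmas 5.4(ii) and 5.2(iv), $H\le\sqrt\Omega+CR$. By Cauchy–Schwarz, $\|N_T-\bar N\|_1\le2\sqrt TH$.

Fix $z\in\mathcal Z$, and write $u=u_z(N_T)$, $\bar u=u_z(\bar N)$ and $\bar V=I+A(\bar N)$. Adding two instances of (9), and using that $u$ and $\bar u$ are bounded,
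$$\|u-\bar u\|^2_{V_T+\bar V}=\sum_x(N_{T,x}-\bar N_x)\big[(x^\top\bar u)^2-(x^\top u)^2\big]\le C\sum_x|N_{T,x}-\bar N_x|\,|x^\top(u-\bar u)|.$$
Factor $N_{T,x}-\bar N_x$ as a difference of squares and apply Cauchy–Schwarz. The right side is then at most $CH\|u-\bar u\|_{V_T+\bar V}$. So $\|u-\bar u\|_{V_T}\le CH$, and
$$|(u-\bar u)^\top M_T^a|\le CHR.$$
Also $|T/\tilde\phi_z(N_T)-T/\tilde\phi_z(\bar N)|\le CH/\sqrt T$, because both denominators are at least $cT$. Now (7) gives
$$Tz^\top(\hat\theta^a_T-\theta^a)=\frac T{\tilde\phi_z(\bar N)}\,\bar u^\top M_T^a+O(1+HR).$$
The first term has mean zero, and its expectation on $\mathcal G^c$ is $o(1)$. Hence
$$\big|\mathbb E\big[\mathbf 1_{\mathcal G}\,Tz^\top(\hat\theta_T^a-\theta^a)\big]\big|\le Cb_T.$$

**Step 4: conclusion.** On $\mathcal G$ the estimated gaps have the correct signs and are bounded away from zero, and $\tilde\phi_i(N_T)\ge cT$. By (8) and Lemma 5.4(ii),
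$$
\begin{aligned}
L_T&\ge TF_\epsilon(N_T/T,\hat\theta_T)-C\ \ge\ T\Gamma_\epsilon(\hat\theta_T)-C(1+\Omega)\\
&\ge T\Gamma_\epsilon(\theta)+T\,\nabla\Gamma_\epsilon(\theta)^\top(\hat\theta_T-\theta)-C(\Omega+R^2).
\end{aligned}
$$
The gradient is deterministic, bounded, and lies in $(\operatorname{span}\mathcal Z)^2$. Steps 2 and 3 therefore give
$$\mathbb EL_T\ge\mathbb E[\mathbf 1_{\mathcal G}L_T]\ge T\Gamma_\epsilon(\theta)-Cb_T.$$
Finally, $\Gamma_\epsilon(\theta)=g(\epsilon m)$. The semialgebraic function $(g(\epsilon m)-\Gamma)/\epsilon-2\kappa$ tends to zero by Lemma F.3. By (S3) in Appendix F it is $O(\epsilon^{\alpha'})$ for some $\alpha'>0$. Thus
$$T\Gamma_\epsilon(\theta)=\Gamma T+\kappa\log T+o(1).$$
Theorem 4.1(b) supplies the matching upper estimate.

Comparing with part (b) gives $\mathbb E\xi=0$. For $q\in Q$ we have $\xi\le q^\top G$ with equal means, so $\xi=q^\top G$ almost surely. $\square$

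### D.3 Proof of Corollary 4.4

We have $L_T^\Theta\ge\max\{0,\ L_T+\log\Pi_T(\Theta)\}$.

Suppose $\Theta$ contains the ball of radius $\rho$ about $\theta$. Since $V_T\succeq I$, it contains the $V_T$-ellipsoid of radius $\rho$ about $\theta$. Pairing opposite points of this ellipsoid gives
$$\Pi_T(\Theta)\ge e^{-\chi_T^2/2}\,\mathbb P\big(\|\mathcal N(0,I_{2d})\|\le\rho\big).$$
On $\mathcal G$ the loss is at most $C\min(R^2,\log^2T)$, which the estimates above absorb.

In the second case, the density of $\Pi_T$ is at least $c\exp(-\chi_T^2-C\rho^2T)$ on the ball of radius $\rho$ about $\theta$. Almost surely $\mathcal G$ holds for all large $T$, so $\liminf_TL_T^\Theta/T\ge\Gamma-C\rho^2$. Let $\rho\downarrow0$. $\square$

## E Good Event and Regularity Lemmas

**Proof of Lemma 5.1.** The bound on $Y_{t,z}$ follows from Lemma F.1(a). Since $\hat\theta_t^a-\theta^a=V_t^{-1}(M_t^a-\theta^a)$ and $V_t^{-1}y=u_y(N_t)/\tilde\phi_y(N_t)$,
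$$y^\top(\hat\theta_t^a-\theta^a)=\frac{u_y(N_t)^\top(M_t^a-\theta^a)}{\tilde\phi_y(N_t)}.\tag{7}$$
Put $s_i=\Delta_i(\hat\theta_T)\tilde\phi_i(N_T)^{1/2}$. The tests in $I_z$ use different channels. So the posterior probability that all their gaps are nonpositive is $\prod_{i\in I_z}\Phi(-s_i)$, where $\Phi$ is the standard normal distribution function.

The error $\mathcal E_T$ lies between the largest of these products and their sum. Also $-\log\Phi(-s)=\frac12(s^+)^2+\log(1+s^+)+O(1)$ uniformly on $\mathbb R$. Hence
$$L_T=\min_z\sum_{i\in I_z}\Big[\tfrac12(s_i^+)^2+\log(1+s_i^+)\Big]+O(1).\tag{8}$$
We have $|s_i-\Delta_i\tilde\phi_i(N_T)^{1/2}|\le\chi_T$. The function $\frac12(s^+)^2$ has a 1-Lipschitz derivative, and $\log(1+s^+)$ is 1-Lipschitz. Expand both about $\Delta_i\tilde\phi_i(N_T)^{1/2}$, and use (7) and Lemma F.1. This gives the claim with
$$\lambda_z=\sum_{i\in I_z}\log\big(1+\Delta_i^+\tilde\phi_i(N_T)^{1/2}\big).\qquad\square$$

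**Proof of Lemma 5.2.** Lemma F.2 bounds $\mathbb P(\mathcal G^c)$.

The nominal epoch lengths $2^{\ell-J-1}T_0$ lie in $[2^{\ell-2},2^\ell]$, and their sum lies in $[T_0-2,T_0]$. Thresholding and rounding remove $O(T/\log^2T)$ pulls. So $r_1\le CT/\log T$.

The uniform design has $\iota>0$ by Assumption 2.1, so every design used in epoch $\ell$ has $\iota(v)\ge c/\ell$. After that epoch, $\iota(N)\ge c2^\ell/\ell-C$ and at most $2^{\ell+1}$ pulls have been made. This gives the bound on $\iota(N_T)$. With Lemma F.2, it also gives the probability bound for $\vartheta_\ell$. On $\mathcal G$, in a late epoch,
$$\|\vartheta_\ell-\theta\|^2_{\mathcal Z}\le CT^{-1/3}\log^3T,$$
which proves (i).

By (i), (10) and Lemma F.3, in a late epoch $w_\epsilon(\vartheta_\ell)$ lies within $CT^{-\beta/7}$ of $W^*$. After thresholding, it lies within $C/\log^2T$ of $W^*$ and vanishes off the support of $w^\circ$. It has $\iota\ge c>1/\ell$, so it is not replaced by the uniform design.

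The other epochs use at most $2T^{1/3}<T^{2/5}$ pulls. This proves (iii), and convexity of $W^*$ gives (ii). Part (iv) follows from (ii) and Lemmas F.1 and F.2. $\square$

**Proof of Lemma 5.3.** Suppose stage $j$ pulls $x$ exactly $n$ times. Let $\zeta_j\in\mathbb R^2$ be the sum of its noises divided by $\sqrt n$. Write $V=V_{t_j}$ and $\nu=x^\top V^{-1}x$. By the Sherman–Morrison formula,
$$\hat\theta^a_{t_{j+1}}-\hat\theta^a_{t_j}=\frac{V^{-1}x}{1+n\nu}\Big(\sqrt n\,\zeta_j^a-n\,x^\top(\hat\theta^a_{t_j}-\theta^a)\Big).$$
For $z\in\mathcal Z$ we have $|z^\top V^{-1}x|=|u_z(N_{t_j})^\top x|/\tilde\phi_z(N_{t_j})\le C/T$ on $\mathcal G$. Also $|x^\top(\hat\theta^a_{t_j}-\theta^a)|\le\sqrt\nu\,\chi_{t_j}$ and $n\sqrt\nu/(1+n\nu)\le\sqrt n$. Thus
$$T\|\hat\theta_{t_{j+1}}-\hat\theta_{t_j}\|_{\mathcal Z}\le C\sqrt{r_j}\,(\|\zeta_j\|+R).$$
Put $Z_k=\sum_{j\ge k}\sqrt{r_j/r_k}\,\|\zeta_j\|$. The $r_j$ are determined at time $t_1$ and satisfy $r_{j+1}\le(1-\frac1{4K})r_j$, so the weights have a bounded sum. Given the history at $t_1$, each $\zeta_j$ is standard normal. The triangle inequality for the sub-Gaussian norm finishes the proof. $\square$

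**Proof of Lemma 5.4.** Let $U\subseteq\mathcal U$ be the set where no gap vanishes. It is open and semialgebraic, and $\mathcal U\setminus U$ is null. We use the facts (S1)–(S3) of Appendix F.

*Claim.* Let $\psi:U\times(0,1)\to\mathbb R$ be semialgebraic, and bounded on $\mathcal C\times(0,1)$ for each compact $\mathcal C\subset U$. Outside a semialgebraic null set, each point of $U$ has a neighbourhood on which $\psi(\cdot,\epsilon)$ is $C^1$, with gradient bounded uniformly for small $\epsilon$.

To prove this, take a cell decomposition on whose open cells $\psi$ is $C^1$ and each partial derivative has constant sign. Above an open base cell $O$, the lowest band has the form $\{0<\epsilon<\epsilon_O(\vartheta)\}$, with $\epsilon_O$ continuous and positive.

On a closed cube in $O$, and for small $\epsilon$, the function $\psi(\cdot,\epsilon)$ is uniformly bounded and monotone in each coordinate. So the integral of $\|\nabla_\vartheta\psi\|_1$ over the cube is bounded uniformly in $\epsilon$. The limit
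$$\Lambda(\vartheta)=\lim_{\epsilon\downarrow0}\|\nabla_\vartheta\psi(\vartheta,\epsilon)\|_1$$
exists by (S3), and is finite almost everywhere by Fatou's lemma.

Refine the decomposition so that $\Lambda$ is finite and continuous on open base cells, and so that $\{\|\nabla_\vartheta\psi\|_1\le\Lambda+1\}$ is a union of cells. The lowest band over each open base cell meets this set and therefore lies in it. This proves the claim.

Apply the claim to each $\sqrt{w_{\epsilon,x}}$, to $\Gamma_\epsilon$, and to each partial derivative of $\Gamma_\epsilon$ (set to zero where undefined). These functions are semialgebraic by (S1), and the derivatives are locally bounded by (10). This gives (i) and (ii) on a closed ball.

The limit $w_{0+}=\lim_{\epsilon\downarrow0}w_\epsilon$ is semialgebraic. Off a further semialgebraic null set, its support is locally a constant set $S_0$. By (ii), the convergence is uniform on a small closed ball, and $w_{0+}$ is continuous there. By (S3), the uniform distance is $O(\epsilon^\alpha)$. This gives (iii).

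All these functions depend only on the projection onto $(\operatorname{span}\mathcal Z)^2$, so the conclusions extend from the ball to $\mathcal O$. $\square$

## F Useful Lemmas

We use four standard facts (Bochnak et al., 1998; van den Dries, 1998).

- **(S1)** A set defined by a first-order formula from semialgebraic data is semialgebraic.
- **(S2)** Given finitely many semialgebraic sets and functions, there is a finite cylindrical cell decomposition that partitions the sets and on whose cells the functions are $C^1$. Cells that are not open are null.
- **(S3)** A semialgebraic function of $\epsilon>0$ has a limit in $[-\infty,\infty]$ as $\epsilon\downarrow0$. If the limit is zero, the function is $O(\epsilon^\alpha)$ for some $\alpha>0$.
- **(S4)** (Łojasiewicz.) If $\psi_1,\psi_2$ are continuous and semialgebraic on a compact set and $\{\psi_1=0\}\subseteq\{\psi_2=0\}$, then $|\psi_2|\le C|\psi_1|^\beta$ for some $C,\beta>0$.

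Part (a) of the next lemma is a case of the theorem of Ben-Tal and Teboulle (1990).

**Lemma F.1.** *Let $y$ be a test vector or a member of $\mathcal Z$. Uniformly in $n\ge0$:*

*(a) $\|u_y(n)\|\le C$;*

*(b) $\phi_y$ and $\tilde\phi_y$ are Lipschitz, and $\phi_y\le\tilde\phi_y\le\phi_y+C$; moreover $\phi_y$ is nondecreasing, concave and homogeneous of degree one, hence superadditive;*

*(c) $\phi_y(n)\ge\iota(n)/4$ and $\iota(n)\ge cF(n)$.*

*Proof.* For $\rho>0$, write $V=\rho I+A(n)=\sum_j\nu_jv_jv_j^\top$, where the $v_j$ list $\mathcal X$ and the standard basis. The minimizer of $\|u\|_V^2$ subject to $u^\top y=1$ is $\operatorname{adj}(V)y/(y^\top\operatorname{adj}(V)y)$.

By the Cauchy–Binet formula,
$$\operatorname{adj}(V)=\sum_S\Big(\prod_{j\in S}\nu_j\Big)c_Sc_S^\top,$$
where $S$ ranges over sets of $d-1$ indices and $c_S$ is the cofactor vector of $(v_j)_{j\in S}$. The minimizer is therefore a convex combination of the finitely many vectors $c_S/(c_S^\top y)$ with $c_S^\top y\ne0$. This proves (a).

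Letting $\rho\downarrow0$ shows that $\phi_y(n)$ also has a minimizer of norm at most $C$. So $\phi_y$ is a minimum of linear functions of $n$ with bounded nonnegative coefficients, and $\tilde\phi_y$ adds only the bounded term $\|u\|^2$. This gives (b).

The map $y\mapsto\phi_y(n)^{-1/2}=\sup\{u^\top y:\|u\|_{A(n)}\le1\}$ is even and subadditive. This gives the first part of (c). From $F\le f_{z^*}$ we get $\phi_{z^*}\ge cF$. From $F\le f_z$ we get $\max(\phi_z,\phi_{z^*-z})\ge cF$. Subadditivity then gives $\phi_z\ge cF/4$. $\square$

We record two further facts. Since $(I+A(n))u_y(n)$ is a multiple of $y$, every $u$ with $u^\top y=1$ satisfies
$$\|u\|^2_{I+A(n)}=\tilde\phi_y(n)+\|u-u_y(n)\|^2_{I+A(n)}.\tag{9}$$
Since $\phi_y(n)\le C\|n\|_1$, for $\vartheta,\vartheta'$ close to $\theta$ in $\|\cdot\|_{\mathcal Z}$ we have
$$|f_z(n,\vartheta)-f_z(n,\vartheta')|\le C\|n\|_1\|\vartheta-\vartheta'\|_{\mathcal Z}.\tag{10}$$

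**Lemma F.2.** *Under any strategy, for $1\le n\le T$ and $s\ge0$,*
$$\mathbb P(R_0^2>s)\le Ce^{-cs},\qquad\mathbb P\Big(\max_{t\le n}\chi_t^2>s\Big)\le C\log(2n)e^{-cs},\qquad\mathbb ER^2\le Cb_T.$$
*Moreover $\|M_t^a\|_{V_t^{-1}}\le\chi_t+C$ and $\|\hat\theta_t-\theta\|_{\mathcal Z}\le C\chi_t/\sqrt{\iota(N_t)}$. If $\iota(N_t)\ge cT$, then $\chi_t\le CR$.*

*Proof.* The first bound is the exponential maximal inequality for a martingale with conditionally Gaussian increments of bounded covariance.

The norms $\|\hat\theta^a_t-\theta^a\|_{V_t}$ and $\|M_t^a\|_{V_t^{-1}}$ differ by at most $\|\theta^a\|$. Let $S_x^a(j)$ be the sum of the first $j$ noises of arm $x$ in channel $a$. By Cauchy–Schwarz,
$$\|M_t^a\|^2_{V_t^{-1}}\le\sum_{x:N_{t,x}>0}\frac{S_x^a(N_{t,x})^2}{N_{t,x}}.$$
On each dyadic block of indices, $\mathbb P(\max_jS_x^a(j)^2/j>s)\le2e^{-s/4}$. A union bound gives the second inequality, and integration gives the third.

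The bound on $\|\hat\theta_t-\theta\|_{\mathcal Z}$ follows from $\|z\|^2_{V_t^{-1}}\le1/\iota(N_t)$. If the spans agree, expand $M_t^a$ in a basis taken from $\mathcal Z$ to get $\|M_t^a\|_{V_t^{-1}}\le C\|M_t^a\|/\sqrt{\iota(N_t)}$. This gives the last claim, which is trivial when the spans differ. $\square$

**Lemma F.3.** *There is $\beta>0$ with $\operatorname{dist}(w,W^*)\le C(\Gamma-F(w))^\beta$ on $\Delta_{\mathcal X}$. As $s\to0$,*
$$g(s)=\Gamma+\min_{q\in Q}q^\top s+o(\|s\|).$$

*Proof.* The first statement is (S4). Let $\varphi(q)=\max_w\sum_zq_zf_z(w)$. This function is continuous, and it attains its minimum $\Gamma$ exactly on $Q$. By the minimax theorem, $g(s)=\min_q\{\varphi(q)+q^\top s\}$.

Restricting to $Q$ gives the upper estimate. A minimizer $q_s$ has $\varphi(q_s)\le\Gamma+2\|s\|_\infty$, so $\operatorname{dist}(q_s,Q)\to0$. The lower estimate follows from $g(s)\ge\Gamma+q_s^\top s$. $\square$

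**Lemma F.4.** *Under any strategy, for $z\in\mathcal Z_+$,*
$$|Y_{t,z}-Y^\circ_{t,z}|\le C(1+\chi_t)\sqrt{1+\operatorname{dist}(N_t,tW^*)}.\tag{11}$$
*Let $E_T$ be events on which $\operatorname{dist}(N_T/T,W^*)\le C/\log T$. On an enlarged probability space there are $G_T\Rightarrow G$ such that, on $E_T$, both $Y_T^\circ$ and $(Y_{T,z})_{z\in\mathcal Z_+}$ equal $\sqrt TG_T+o_{\mathbb P}(\sqrt T)$.*

*Proof.* For binding $i$, (9) gives
$$\|u_{y_i}(N_t)-u_i^\circ\|^2_{V_t}\le C+\|u_i^\circ\|^2_{A(N_t)}-\phi_i(N_t).$$
The difference on the right is Lipschitz in $N_t$ and vanishes on $tW^*$ by (4). Cauchy–Schwarz now gives (11).

By Theorem 4.2, on $E_T$ we have $\|\Sigma(N_T)/T-\Sigma\|\le\delta$, where $\delta=C'/\log T$. Let $\sigma$ be the last $t\le T$ with $\Sigma(N_t)\preceq T(\Sigma+\delta I)$. The matrices $\Sigma(N_t)$ increase with $t$, so the event $\{t\le\sigma\}$ is determined before the noise at time $t$ is drawn. With an independent standard normal vector $\zeta$, put
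$$\Xi=T(\Sigma+\delta I)-\Sigma(N_\sigma),\qquad G_T=\frac{Y^\circ_\sigma+\Xi^{1/2}\zeta}{\sqrt T}.$$
For each $v$, the process
$$\exp\big(\mathrm i\,v^\top Y^\circ_{t\wedge\sigma}+\tfrac12v^\top\Sigma(N_{t\wedge\sigma})v\big)$$
is a bounded martingale of mean one. Computing the characteristic function therefore gives $G_T\sim\mathcal N(0,\Sigma+\delta I)$.

On $E_T$ we have $\sigma=T$ and $\Xi\preceq2\delta TI$. This proves the claim for $Y_T^\circ$. The claim for $Y_T$ follows from (11), since $\chi_T^2=O_{\mathbb P}(\log\log T)$. $\square$

## G Proofs for Section 6

**Proof of Proposition 6.1.** Number both arm sets in the order listed. Here $z^*=e_1$, and each $I_z$ has one positive gap. The choices $u=-e_1$, $e_2$ and $(e_1+e_2)/2$ give
$$f_1(n)\le2n_1+\tfrac34n_3,\qquad f_2(n)\le2n_2+\tfrac34n_3,\qquad f_3(n)\le n_1+n_2+\tfrac32n_3.$$
These bounds are the tangent planes at $w^\circ=(\frac12,\frac12,0)$. On the simplex, $(f_1+f_2)/2\le1-w_3/4$. So $\Gamma=1$ and $W^*=\{w^\circ\}$.

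A vector $q$ lies in $Q$ exactly when every partial derivative of $\sum_zq_zf_z$ at $w^\circ$ is at most 1. This means $q_1=q_2$ and $q_3\le\frac13$. Also $\Sigma=2I$. With $\bar G=(G_1+G_2)/2$,
$$\xi=\bar G-\tfrac13(\bar G-G_3)^+.$$
As $\bar G-G_3\sim\mathcal N(0,3)$, we get $\mathbb E\xi=-1/\sqrt{6\pi}$.

Suppose an anytime strategy has the limit law $\xi$. By (2), $\mathbb P(F(N_T)\ge T-T^{2/3})\to1$. So $N_T/T\to w^\circ$ in probability, and Lemma F.4 applies. Put $\bar Y_T=(Y^\circ_{T,1}+Y^\circ_{T,2})/2$ and $\delta_T=\bar Y_T-Y^\circ_{T,3}$. Lemma 5.1 gives
$$
\begin{aligned}
L_T-T&\le\bar Y_T+\min\big\{-\tfrac14N_{T,3},\ \tfrac12N_{T,3}-\delta_T\big\}+o_{\mathbb P}(\sqrt T)\\
&\le\big(\bar Y_T-\tfrac13\delta_T^+\big)-\tfrac14\big|N_{T,3}-\tfrac43\delta_T^+\big|+o_{\mathbb P}(\sqrt T).
\end{aligned}
$$
After division by $\sqrt T$, both $L_T-T$ and $\bar Y_T-\frac13\delta_T^+$ converge in law to $\xi$. Comparing the expectations of their arctangents forces
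$$N_{T,3}=\tfrac43\delta_T^++o_{\mathbb P}(\sqrt T).$$
For an anytime strategy $N_{2T,3}\ge N_{T,3}$. Hence $\mathbb P(\delta_T>\sqrt T,\ \delta_{2T}<0)\to0$.

However, $\delta_t$ is a martingale with conditionally Gaussian increments of bounded variance, and its predictable variation is $3t+o_{\mathbb P}(t)$. By the martingale central limit theorem, $(\delta_T,\delta_{2T}-\delta_T)/\sqrt T$ converges to two independent $\mathcal N(0,3)$ variables. So the same probability has a positive limit, a contradiction. $\square$

**Proof of Proposition 6.2.** For each $T$, take the best static strategy. If $F(N_T)<\Gamma T-T^{2/3}$, the claim follows from (2). For the remaining $T$, Lemma F.4 applies.

The diagonal of $\Sigma$ is constant, so there are $z,z'\in\mathcal Z_+$ with $\operatorname{Var}(G_z-G_{z'})>0$. Take $q\in Q$ with support $\mathcal Z_+$, and put $\alpha_y=f_y(N_T)+Y_{T,y}$ for $y\in\mathcal Z$. Then
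$$\min_y\alpha_y\le q^\top\alpha-\min(q_z,q_{z'})\,|\alpha_z-\alpha_{z'}|.$$
As $N_T$ is deterministic, $Y_T$ is a centered Gaussian vector. So $\mathbb E\,q^\top\alpha\le\Gamma T$, and for large $T$,
$$\mathbb E|\alpha_z-\alpha_{z'}|\ge\mathbb E|Y_{T,z}-Y_{T,z'}|\ge c\sqrt T.$$
Lemma 5.1 now gives the first claim.

In the $K$-armed case, $w^\circ$ has full support by Lemma F.1(c). For $z\ne z^*$, only $f_z$ depends on $w_z$. If some $q\in Q$ had $q_z=0$, removing the weight $w_z^\circ$ and rescaling would raise $\sum_yq_yf_y$ above $\Gamma$. So every $z\ne z^*$ lies in $\mathcal Z_+$.

Take two such arms $z\ne z'$. Coordinate $z$ of $u_i^\circ$ is nonzero for $i\in I_z$ and zero for $i\in I_{z'}$. Hence the noise of arm $z$ contributes a positive amount to $\operatorname{Var}(G_z-G_{z'})$, and the entries of $\Sigma$ are not all equal. $\square$
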